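# Rucks and the Duality Gap in the Obstacle Problem for von Kármán Plates

Claude

*Autonomous unpublished manuscript*

We study a clamped von Kármán plate above a rigid obstacle as its thickness $h$ tends to zero. The limiting membrane is assumed to be regular and to carry tension throughout its wrinkled zone. We verify this assumption for isotropic circular plates with a fixed edge, a radial load and a protruding radial obstacle. If the contact pressure is bounded below on some disc in the wrinkled zone, we prove that the least energy exceeds the membrane energy by an amount of exact order $h^{4/5}$. On most of that disc, every minimizer forms rucks of height $h^{2/5}$ and width $h^{3/5}$ at mean spacing $h^{1/5}$. If no pressure acts on the wrinkled zone, the excess is $O(h\log(1/h))$. In both cases the complementary energy problem stays within $O(h\log(1/h))$ of the membrane energy. In the first case the duality gap therefore has exact order $h^{4/5}$.

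## 1. Introduction

Unilateral problems for von Kármán plates go back to Duvaut and Lions [6], and a dual formulation was considered by Bielski and Telega [2]. Using the gap function of Gao and Strang [8], Yau and Gao [18] showed that an equilibrium above an obstacle is a global minimizer when its gap function is nonnegative, and they derived a complementary extremum principle under such a sign condition. The condition means that the plate is nowhere compressed. Uniqueness is also known for small data [4]. These results leave open what the minimizers look like, and how far apart the primal and dual problems are, when a thin plate is forced onto an obstacle and compression does arise.

In the thin limit, compression is released by wrinkles, and the leading term of the energy is given by tension field theory [5, 12, 14]. The pattern is selected by the next term. For a stretched annulus without an obstacle, Bella and Kohn [1] proved that this term has order $h$, and Marziani [11] has found the corresponding $\Gamma$-limit. For unloaded plates between two obstacles, Vizzari [17] gives an upper bound.

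The closest rigorous result is due to Tobasco [15], who treated a cylinder compressed along a hard mandrel. Without a slope constraint, he found an excess energy of order $h^{6/7}$, achieved by one closed wrinkle around the cylinder. We take from his work the idea of interpolating between the bending energy and the $L^1$ bound supplied by the obstacle. Single rucks in a heavy strip are studied in [10, 16]. For a sheet on an adhesive sphere, Box et al. [3] predicted the number of rucks by a formal balance between their cost and the strain between them.

In the present paper we determine the energy scaling for plates of general shape, assuming that the limiting membrane is regular in the sense of Section 2. When the obstacle presses on an open part of the wrinkled zone, the excess energy has order $h^{4/5}$ (Theorems 1 and 2). The exponent can be guessed as follows. Rucks of spacing $L$ and width $\ell$ need height $(L\ell)^{1/2}$ to take up the surplus length. Stretching, pressure and bending then cost

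$$L^4+\ell^{3/2}L^{-1/2}+h^2\ell^{-2}$$

per unit area. This is least for $L\sim h^{1/5}$ and $\ell\sim h^{3/5}$.

Our lower bound assumes nothing about the form of the deflection, and it shows that all minimizers exhibit these scales (Theorem 3). Its main tool is a stress function built from the set where the plate fails to ruck. We then prove that the dual problem misses asymptotically all of the excess energy, so that no equilibrium satisfies the sign condition of [18] (Theorem 4).

For the circular plates of Section 6, the regularity assumption is proved, and we also obtain symmetry breaking (Theorem 5). We do not prove membrane regularity for general data, treat zones of zero stress, or identify the prefactor of $h^{4/5}$.

## 2. The Obstacle Problem and Its Membrane Limit

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain with piecewise $C^1$ boundary. Let $\mathbb C$ be a constant, symmetric, positive definite elasticity tensor. With $e(u)$ the symmetric gradient, put

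$$W(\varepsilon)=\tfrac12\mathbb C\varepsilon:\varepsilon,\qquad W^*(\tau)=\tfrac12\mathbb C^{-1}\tau:\tau,\qquad \varepsilon(u,\xi)=e(u)+\tfrac12\nabla\xi\otimes\nabla\xi .$$

The bending energy and the gap function are

$$B_h(\xi)=\frac{h^2}{12}\int_\Omega W(D^2\xi),\qquad G(\tau,v)=\frac12\int_\Omega\tau\nabla v\cdot\nabla v .$$

We fix a load $f\in L^\infty$, an obstacle $\psi\in W^{2,\infty}$, and boundary data $u_b\in H^1(\Omega;\mathbb R^2)$ and $\xi_b\in W^{2,\infty}$ with $\xi_b\ge\psi$. The admissible set is

$$\mathscr K=\{(u,\xi): u-u_b\in H^1_0,\ \xi-\xi_b\in H^2_0,\ \xi\ge\psi\}.$$

**Problem 1 (P).** Find $(u,\xi)\in\mathscr K$ minimizing

$$\Pi_h(u,\xi)=\int_\Omega W(\varepsilon(u,\xi))+B_h(\xi)-\int_\Omega f\xi. \tag{1}$$

Minimizers exist by the direct method. We write $E_h$ for the minimum and $Z=\{\xi=\psi\}$ for the contact set. For homogeneous boundary conditions, $h\Pi_h$ is the potential of [18] with load $hf$.

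**Problem 2 (membrane).** Find $u_0\in u_b+H_0^1$, $\xi_0\in W^{2,\infty}$ with $\xi_0=\xi_b$ on $\partial\Omega$, and symmetric matrix fields $\sigma,\mu$, continuous on $\overline\Omega$, such that

$$\sigma=\mathbb C\big(\varepsilon(u_0,\xi_0)+\mu\big),\quad \operatorname{div}\sigma=0,\quad \sigma\ge0,\quad\mu\ge0,\quad\sigma:\mu=0, \tag{2}$$

$$\xi_0\ge\psi,\qquad p:=-\sigma:D^2\xi_0-f\ge0,\qquad p(\xi_0-\psi)=0. \tag{3}$$

These are the equations of tension field theory with an obstacle. The field $\mu$ is the strain taken up by wrinkling, and $p$ is the contact pressure. The *wrinkled zone* and the membrane energy are

$$\mathscr W=\{x\in\Omega:\mu(x)\ne0\},\qquad E_0=\int_\Omega \big(W^*(\sigma)-f\xi_0\big). \tag{4}$$

We call a solution **regular** if $\mu$ is Lipschitz on $\overline\Omega$, $D^2\mu\in L^\infty(\mathscr W)$, and $\sigma$ vanishes nowhere on $\overline{\mathscr W}$. Nothing is assumed about $\partial\mathscr W$, which may meet $\partial\Omega$. A **pressed disc** is an open disc $D$ with $\overline D\subset\mathscr W$ and $\operatorname{ess\,inf}_Dp>0$.

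*Example.* On any such $\Omega$, take constants $k,f_0\ge0$, not both zero, and set

$$\psi=\xi_b=\xi_0=-\tfrac k2|x|^2,\quad f=-f_0,\quad \sigma=e_1\otimes e_1,\quad \mu=(1+\tfrac12k^2x_1^2)\,e_2\otimes e_2 .$$

The field $\mathbb C^{-1}\sigma-\mu-\frac12k^2x\otimes x$ satisfies the Saint-Venant condition on $\mathbb R^2$, so it equals $e(u_0)$ for some $u_0$. With $u_b=u_0$ we have a regular solution, with $\mathscr W=\Omega$ and $p=k+f_0>0$. It describes a sheet stretched over a cap, or a heavy sheet on a floor.

In Sections 2–5 we fix a regular solution. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on it and on the data, but not on $h$, which is always sufficiently small. Let $\mathscr S$ be the space of divergence-free symmetric fields in $L^2(\Omega)$. By Korn's inequality and orthogonal projection,

$$\|F\|_*:=\sup_{\tau\in\mathscr S,\ \|\tau\|_2\le1}\int_\Omega\tau:F=\min_{\tilde u\in H^1_0}\|F+e(\tilde u)\|_2. \tag{5}$$

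The next lemma is the gap function expansion of [8, 18], taken about the membrane.

**Lemma 1.** *For $(u,\xi)\in\mathscr K$ put $v=\xi-\xi_0$ and $R=\varepsilon(u,\xi)-\mathbb C^{-1}\sigma$. Then*

$$R=e(u-u_0+v\nabla\xi_0)+F(v),\qquad F(v):=\tfrac12\nabla v\otimes\nabla v-vD^2\xi_0-\mu, \tag{6}$$

$$\Pi_h(u,\xi)-E_0=\int_\Omega W(R)+G(\sigma,v)+\int_\Omega pv+B_h(\xi). \tag{7}$$

*All four terms on the right of (7) are nonnegative.*

*Proof.* Formula (6) follows from the product rule for $e(v\nabla\xi_0)$. We have $W(\varepsilon(u,\xi))=W^*(\sigma)+\sigma:R+W(R)$. Since $u-u_0+v\nabla\xi_0\in H_0^1$, (2) gives

$$\int\sigma:R=G(\sigma,v)-\int v\,\sigma:D^2\xi_0.$$

This proves (7). Finally, $\sigma\geq0$ and $pv=p(\xi-\psi)\ge0$. Q.E.D.

## 3. Tension Lines and the Upper Bound

In $\mathscr W$ both $\sigma$ and $\mu$ have rank one, and $\sigma\mu=0$. Wherever $\mu_{22}>0$ we put $\vartheta=-\mu_{12}/\mu_{22}$ and $T=(1,\vartheta)$, so that

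$$\mu=\mu_{22}(-\vartheta,1)\otimes(-\vartheta,1),\qquad \sigma=\sigma_{11}T\otimes T,\qquad\sigma_{11}>0 .$$

Test $\operatorname{div}\sigma=0$ with $\zeta(-\vartheta,1)$, where $\zeta$ is a smooth function of small support. This gives $\int\zeta\sigma_{11}T\cdot\nabla\vartheta=0$, hence $T\cdot\nabla\vartheta=0$. We recover the classical fact that the *tension lines*, the integral curves of $\ker\mu$, are straight [14].

Place the origin at a point where $\mu_{22}>0$, and define

$$\theta(y)=\vartheta(0,y),\qquad \Xi(s,y)=(s,\,y+s\theta(y)),\qquad J=\det D\Xi=1+s\theta'(y). \tag{8}$$

The map $\Xi$ is $C^{1,1}$. Its local inverse is $x\mapsto(x_1,Y(x))$, where $Y=x_2-x_1\vartheta$ labels the tension lines. Subscripts $s,y$ denote derivatives after composition with $\Xi$.

For a stress function $\Phi$ we have $D^2\Phi(T,T)=\Phi_{ss}$. Moreover $(\partial_2v,-\partial_1v)=(\partial_2v)T-(T\cdot\nabla v)e_2$. Therefore $\tau=\operatorname{cof}D^2\Phi$ satisfies

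$$\begin{aligned}\tau:\mu&=\Phi_{ss}\,\mu_{22},\\ \tau\nabla v\cdot\nabla v&=\Phi_{ss}(\partial_2v)^2-2D^2\Phi(T,e_2)\,\partial_2v\,(T\cdot\nabla v)+\partial_{22}\Phi\,(T\cdot\nabla v)^2.\end{aligned} \tag{9}$$

We need uniform bounds for these charts. Put $d(x)=\min\{\operatorname{tr}\mu(x),\operatorname{dist}(x,\partial\Omega)\}$, which is a Lipschitz function. Centre the chart at $x_0\in\mathscr W$ and rotate it so that $T(x_0)=e_1$. By regularity, there is $\kappa\in(0,1/100)$, independent of $x_0$, such that on $B(x_0,100\kappa d(x_0))$, for $k\le2$,

$$|D^k\mu|\lesssim \frac{\operatorname{tr}\mu(x_0)}{d(x_0)^{k}},\qquad |D^k\vartheta|\lesssim d(x_0)^{-k},\qquad |\vartheta|+|\nabla Y-e_2|\le\frac1{10}. \tag{10}$$

Indeed $\mu_{22}\ge\frac12\operatorname{tr}\mu(x_0)$ on this disc if $\kappa$ is small. We also require $\kappa\operatorname{Lip}(d)\le1/100$.

**Lemma 2.** *Set*

$$A_h(V)=\big\|\tfrac12\nabla V\otimes\nabla V-\mu\big\|_*^2+\|V\|_2^2+G(\sigma,V)+B_h(V).$$

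*There are nonnegative $V^{(1)},V^{(2)}\in W^{2,\infty}$, compactly supported in $\mathscr W\cap\{\operatorname{dist}(\cdot,\partial\Omega)>2h\}$, such that*

$$A_h(V^{(1)})+\int_\Omega V^{(1)}\lesssim h^{4/5},\qquad A_h(V^{(2)})\lesssim h\log(1/h).$$

*Proof.* We place rucks along tension lines and refine them towards $\partial\mathscr W$, in the spirit of the branching constructions of [1, 9].

*Step 1: covering.* For each dyadic $\delta$ choose a maximal $\delta$-separated subset of $\{\delta\le\kappa d<2\delta\}$. Denote the resulting points by $x_Q$ and their scales by $\delta_Q$. Put $m_Q=\operatorname{tr}\mu(x_Q)$ and $B_Q=B(x_Q,10\delta_Q)$.

If $B_Q$ meets $B_{Q'}$, then $\delta_{Q'}/\delta_Q\in[\frac12,2]$ and $B_{Q'}\subset B(x_Q,50\delta_Q)$. Thus each $B_Q$ meets a bounded number of the others. The discs $B(x_Q,\delta_Q)$ cover $\mathscr W$, so we may choose

$$\zeta_Q\in C_c^\infty(B(x_Q,2\delta_Q)),\qquad \sum\zeta_Q^2=1\ \text{ in }\mathscr W,\qquad |D^k\zeta_Q|\lesssim\delta_Q^{-k}.$$

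For each $Q$, either $m_Q\lesssim\delta_Q$ or $\operatorname{dist}(x_Q,\partial\Omega)\lesssim\delta_Q$. Using also the Cauchy–Schwarz inequality, we get

$$\sum_{\delta_Q=\delta}m_Q\delta^2\lesssim\delta,\qquad \sum_{\delta_Q=\delta}m_Q^{1/2}\delta^2\lesssim\delta^{1/2}. \tag{11}$$

We keep only the finitely many $Q$ with $\delta_Q\ge Kh$, where $K$ is a large constant. The discarded terms of $\sum\zeta_Q^2\mu$ are supported in $\{d\lesssim h\}$, so their sum has squared $L^2$ norm $O(h)$.

*Step 2: positions.* Take $(\alpha,\beta)=(\frac15,\frac35)$ for $V^{(1)}$, and $(\alpha,\beta)=(\frac14,\frac12)$ for $V^{(2)}$. For a given $Q$ write $\delta=\delta_Q$, $m=m_Q$, and

$$L=\delta(h/\delta)^\alpha,\qquad \ell=\delta(h/\delta)^\beta .$$

Both $L/\delta$ and $\ell/L$ are small when $K$ is large. In the chart centred at $x_Q$, choose nodes $y_i\in[iL,iL+L/2]$ for $|i|\le4\delta/L$, and consider the strips

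$$S_i=\{|x_1|\le3\delta,\ |x_2-y_i-\theta(y_i)x_1|\le\ell\}\subset B_Q .$$

The nodes can be chosen one at a time so that all strips, for all $Q$, are disjoint. To see this, consider an earlier strip belonging to $Q$ or to a neighbour $Q'$. The label $Y$ of $Q$ is constant on its centre line, so $Y$ maps the strip into an interval of length $O(\ell)$. By (10), the centre lines belonging to one $Q'$ have labels $\gtrsim L$ apart. The forbidden values of $y_i$ therefore have measure $O(\ell)$, which is less than $L/2$ for large $K$.

*Step 3: amplitudes.* The function $\omega=(\zeta_Q^2\mu_{22})\circ\Xi\cdot J$ is supported in $\{|s|\le2\delta,\ |y|\le3\delta\}$. It satisfies $|\partial_s^k\omega|\lesssim m\delta^{-k}$ for $k\le2$. Let $H_i(y)$ be the piecewise linear nodal basis for the $y_i$, and put

$$a_i(s)=\int\omega(s,y)H_i(y)\,dy,\qquad a_*=mL^3\delta^{-2},\qquad b_i=\chi\,(a_i+a_*)^{1/2}.$$

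Here $\chi(s)\geq0$ is a cutoff at scale $\delta$, equal to $1$ on $[-2\delta,2\delta]$ and supported in $(-3\delta,3\delta)$. Thus $b_i^2=a_i+a_*\chi^2$.

We have $|a_i^{(k)}|\lesssim mL\delta^{-k}$. Since $a_i\ge0$, Taylor's formula gives $(a_i')^2\le2a_i\|a_i''\|_\infty$. It follows that

$$|b_i|+\delta|b_i'|+\delta L|b_i''|\lesssim(mL)^{1/2},\qquad |(b_i^2)''|\lesssim mL\delta^{-2}. \tag{12}$$

Fix an even $g\in C_c^\infty(-1,1)$ with $g\ge0$ and $\int (g')^2=2$. With $s=x_1$ and $z=x_2-y_i-\theta(y_i)x_1$, define

$$V_i=b_i(s)\,\ell^{1/2}g(z/\ell),\qquad V_Q=\sum_iV_i,\qquad V=\sum_QV_Q .$$

On $S_i$ we have $|\vartheta-\theta(y_i)|\lesssim\ell/\delta$, so

$$|V_i|+\delta|T\cdot\nabla V_i|+\ell^2|D^2V_i|\lesssim(mL\ell)^{1/2}.$$

The strips of $Q$ have total area $O(\delta^2\ell/L)$. Hence

$$\|V_Q\|_2^2+G(\sigma,V_Q)+B_h(V_Q)\lesssim m\delta^2\Big(\frac{\ell^2}{\delta^2}+\frac{h^2}{\ell^2}\Big),\qquad \int V_Q\lesssim m^{1/2}\delta^2\frac{\ell^{3/2}}{L^{1/2}}. \tag{13}$$

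*Step 4: stretching.* We claim that every $\tau\in\mathscr S$ satisfies

$$\Big|\int\tau:\big(\tfrac12\nabla V_Q\otimes\nabla V_Q-\zeta_Q^2\mu\big)\Big|\lesssim mL^2\delta^{-1}\|\tau\|_{L^2(B_Q)}. \tag{14}$$

On $B_Q$ write $\tau=\operatorname{cof}D^2\Phi$ with $\Phi\in H^2$. After subtracting an affine function, we have

$$\|\Phi\|_\infty+\|\nabla\Phi\|_2\lesssim\delta\|\tau\|_{L^2(B_Q)}.$$

Let $\phi$ denote $\Phi$ in the coordinates $(s,z)$ of $S_i$. This change of variables is affine and preserves area. Integration by parts gives

$$\begin{aligned}\frac12\int\tau\nabla V_i\cdot\nabla V_i&=\frac12\iint\big(\phi_{ss}V_{i,z}^2-2\phi_{sz}V_{i,s}V_{i,z}+\phi_{zz}V_{i,s}^2\big)\\&=\iint(b_i^2)''\,\phi\,\frac{g'(z/\ell)^2}{2\ell}+\iint\phi_{zz}\,\ell g(z/\ell)^2\Big(\frac{(b_i')^2}2-\frac{(b_i^2)''}4\Big).\end{aligned}$$

The kernel $g'(z/\ell)^2/(2\ell)$ is an even probability density. By Taylor's formula in $z$ and (12), the last expression equals

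$$\int(b_i^2)''\,\Phi(\Xi(s,y_i))\,ds+O\Big(mL\ell\delta^{-2}\int_{S_i}|\tau|\Big).$$

The sum of these errors is bounded by the right side of (14). So is the contribution of the terms $a_*\chi^2$, which is $O(a_*L^{-1}\|\Phi\|_\infty)$.

Let $\mathcal I$ denote linear interpolation in $y$ at the nodes. By (9),

$$\int\tau:\zeta_Q^2\mu=\iint\omega\,\Phi_{ss}=\iint\omega_{ss}\,\Phi .$$

It therefore remains to estimate $\iint\omega_{ss}(\mathcal I\Phi-\Phi)$. This is at most $C\|\omega_{ss}\|_2L^2\|\Phi_{yy}\|_2$. Now $\|\omega_{ss}\|_2\lesssim m/\delta$. By (10), the function $\Phi_{yy}=J^2\partial_{22}\Phi+s\theta''\partial_2\Phi$ has $L^2$ norm $\lesssim\|\tau\|_{L^2(B_Q)}$. This proves (14).

*Step 5: summation.* The $V_Q$ have disjoint supports, and the $B_Q$ have bounded overlap. From (11), (13), (14) and $m_Q\lesssim1$ we obtain

$$A_h(V)\lesssim h+\sum_\delta\delta\big[(h/\delta)^{4\alpha}+(h/\delta)^{2\beta}+(h/\delta)^{2-2\beta}\big],\qquad \int V\lesssim\sum_\delta\delta^{3/2}(h/\delta)^{(3\beta-\alpha)/2}.$$

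The sums run over dyadic $\delta$ with $Kh\le\delta\lesssim1$. For $(\alpha,\beta)=(\frac15,\frac35)$, every summand is $O(h^{4/5}\delta^{1/5})$. For $(\alpha,\beta)=(\frac14,\frac12)$, every summand in the first sum equals $3h$. Q.E.D.

**Theorem 1.** *If Problem 2 has a regular solution, then*

$$0\le E_h-E_0\lesssim h^{4/5}.$$

*If moreover $p=0$ almost everywhere in $\mathscr W$, then $E_h-E_0\lesssim h\log(1/h)$.*

*Proof.* The first inequality follows from Lemma 1. Take a cutoff $\eta$ equal to $1$ within distance $h$ of $\partial\Omega$ and to $0$ beyond distance $2h$, with $0\le\eta\le1$ and $|D^k\eta|\lesssim h^{-k}$. The function $w_h=\eta(\xi_b-\xi_0)$ satisfies

$$|D^kw_h|\lesssim h^{1-k}\quad(k\le2),\qquad |\operatorname{supp}w_h|\lesssim h. \tag{15}$$

Let $V$ be either function of Lemma 2. Then $\xi=\xi_0+w_h+V$ is an admissible deflection, and $w_h$ and $V$ have disjoint supports. By (5) and (6) we can choose $u$ with $\|R\|_2=\|F(w_h+V)\|_*$. Now (7) and (15) give

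$$E_h-E_0\lesssim h+A_h(V)+\int pV.$$

Use $V^{(1)}$ in general, and $V^{(2)}$ when $p=0$ in $\mathscr W$. Q.E.D.

## 4. The Lower Bound and the Shape of Minimizers

Let $D$ be a pressed disc. After shrinking it if necessary, we choose axes so that $e_2$ is transversal to the tension lines on $\overline D$. In $D$ we have $\xi_0=\psi$, so $v=\xi-\psi\ge0$ there. Write

$$I(x,L)=\{x+te_2:|t|\le L\}.$$

The next lemma shows that a plate of low energy cannot carry its surplus length far across the tension lines.

**Lemma 3.** *Almost every point of $D$ has a neighbourhood $P\Subset D$, and constants $c,C,L_0>0$, with the following property. If $(u,\xi)\in\mathscr K$, $\Pi_h(u,\xi)-E_0\le X\le1$ and $0<L\le L_0$, then*

$$\Big|\Big\{x\in P:\int_{I(x,L)}(\partial_2v)^2<cL\Big\}\Big|\le CL^{-2}X^{1/2}. \tag{16}$$

*Proof.* *Step 1: a strip of tension lines.* Centre the chart (8) at any point of $D$. Choose $\rho_0$ so that $\Xi$ maps $[-\rho_0,\rho_0]^2$ diffeomorphically into $D$. Let $(s_-(y),s_+(y))$ be the largest interval about $0$ on which $\Xi(\cdot,y)\in\mathscr W$.

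On this interval $\mu_{22}>0$ and $\vartheta\circ\Xi=\theta$, so $J\,\partial_2\vartheta=\theta'$. If $J$ vanished, we would get $\theta'=0$ and hence $J=1$, a contradiction. Thus $J>0$. Put $M=(\mu_{22}\circ\Xi)J$.

For almost every $y_0$, each intersection of the line $\Xi(\cdot,y_0)$ with $\partial\Omega$ at which $J>0$ is transversal and is not a corner. To see this, cover $\{J>0\}$ by countably many open sets on which $\Xi$ is invertible, and apply Sard's theorem to the coordinate $y$ along the $C^1$ boundary arcs. Fix such a $y_0\in(-\rho_0,\rho_0)$, and fix $c>0$ with $M(s,y_0)>3c$ for $|s|\le\rho_0$. There are two cases.

(A) *$M(s,y_0)\to0$ at both ends $s_\pm(y_0)$.* Choose compact intervals $I_-,I_+\subset(s_-(y_0),s_+(y_0))$, on either side of $[-\rho_0,\rho_0]$, on which $M(\cdot,y_0)<c$. Set

$$U=\Xi\{s\in\operatorname{conv}(I_-\cup I_+),\ |y-y_0|<\rho\}.$$

(B) *$M(s,y_0)$ has a positive limit at one end, say $s_+$.* At that endpoint $\mu\ne0$ and $J>0$. So the endpoint lies on $\partial\Omega$, and the crossing is transversal. Set

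$$U=\Xi\{-\rho_0\le s<s_+(y),\ |y-y_0|<\rho\}.$$

Take $\rho$ small. In both cases the inequalities for $M$ persist for $|y-y_0|\le\rho$. Also $\Xi$ is a $C^{1,1}$ chart of $U$, on which $J$ and $\sigma_{11}$ are bounded above and away from zero.

*Step 2: energy bounds.* By (7),

$$\|R\|_2^2+\|T\cdot\nabla v\|^2_{L^2(U)}+\|v\|_{L^1(D)}\lesssim X. \tag{17}$$

We also have

$$\|v\|_{L^1(U)}\lesssim X^{1/2},\qquad\|\nabla v\|_2\lesssim1. \tag{18}$$

The first bound follows from (17) by integrating along tension lines starting in $D$. The second follows from the identity $\frac12\int|\nabla\xi|^2=\int\operatorname{tr}(\mathbb C^{-1}\sigma+R)-\int\operatorname{div}u_b$.

*Step 3: the stress function.* Fix $\eta\in C_c^\infty(-1,1)$ with $0\le\eta\le1$ and $\int\eta=1$. For integers $|k|\le\rho/L-1$ put $\eta_k(y)=\eta((y-y_0)/L-k)$ and

$$a_k(s)=\frac12\int(\partial_2v)^2J\eta_k\,dy,\qquad m_k(s)=\int M\eta_k\,dy,\qquad N_k=\{|s|<\rho_0:a_k(s)<cL\}.$$

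Then $m_k\ge3cL$ on $[-\rho_0,\rho_0]$. In case (A) we also have $m_k\le cL$ on $I_\pm$.

Let $\chi_k$ vanish for large negative $s$ and solve

$$\chi_k''=-\mathbf 1_{N_k}+\lambda_k^-\mathbf 1_{I_-}+\lambda_k^+\mathbf 1_{I_+}.$$

In case (B) the last two terms are omitted. In case (A), choose $\lambda_k^\pm$ so that $\int\chi_k''=\int s\chi_k''=0$. These numbers are bounded and nonnegative, because $N_k$ lies between $I_-$ and $I_+$. With this choice $\chi_k$ is supported in $\operatorname{conv}(I_-\cup I_+)$.

Define $\Phi=\sum_k\chi_k(s)\eta_k(y)$ in $U$ and $\Phi=0$ elsewhere. Both $\Phi$ and $\nabla\Phi$ vanish on $\Omega\cap\partial U$. Hence $\Phi\in W^{2,\infty}(\Omega)$, and $\tau=\operatorname{cof}D^2\Phi$ belongs to $\mathscr S$. Moreover

$$|\tau|\lesssim L^{-2},\qquad |D^2\Phi(T,e_2)|=J^{-1}|\Phi_{sy}-\partial_2\vartheta\,\Phi_y|\lesssim L^{-1}.$$

By (6), $\int\tau:F(v)=\int\tau:R$. Inserting (9) and using (17) and (18), we find

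$$\Big|\int_U\Phi_{ss}\big(\tfrac12(\partial_2v)^2-\mu_{22}\big)\,dx\Big|\lesssim L^{-2}X^{1/2}.$$

The integral on the left equals $\sum_k\int\chi_k''(a_k-m_k)\,ds$. The set $N_k$ contributes at least $2cL|N_k|$ to the $k$th term. Since $a_k\ge0$, the intervals $I_\pm$ together contribute at least $-cL|N_k|$. Therefore

$$L\sum_k|N_k|\lesssim L^{-2}X^{1/2}. \tag{19}$$

Let $P=\Xi\{|s|<\rho_0,\ |y-y_0|<\rho/2\}$. Given $x=\Xi(s,y)\in P$, choose $k$ with $|y-y_0-kL|\le L/2$. If $s\notin N_k$, then $\int_{I(x,C_1L)}(\partial_2v)^2\ge2cL$, where $C_1=2\sup_U J$. Thus (19) gives (16) after rescaling $L$ and $c$. The centre of the chart was arbitrary and almost every $y_0$ was allowed, so the sets $P$ cover almost all of $D$. Q.E.D.

**Theorem 2.** *If Problem 2 has a regular solution with a pressed disc, then*

$$E_h-E_0\asymp h^{4/5}.$$

*Proof.* Take a minimizer and put $X=E_h-E_0+h^2$. Then $X\to0$ by Theorem 1, and (7) gives

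$$\|v\|_{L^1(D)}+h^2\|D^2v\|_2^2\lesssim X.$$

Fix a set $P$ from Lemma 3. Let $L=\Lambda X^{1/4}$, with a constant $\Lambda$ so large that the set in (16) has measure at most $|P|/2$. By Fubini's theorem and Chebyshev's inequality, some segment $I=I(x,L)\subset D$ satisfies

$$\int_I(\partial_2v)^2\gtrsim L,\qquad\int_Iv\lesssim LX,\qquad\int_I(\partial_{22}v)^2\lesssim LXh^{-2}. \tag{20}$$

For $0<\ell\le L$, divide $I$ into intervals of length comparable to $\ell$ and interpolate on each. This yields

$$\int_I(\partial_2v)^2\lesssim\ell^{-3}\Big(\int_I|v|\Big)^2+\ell^2\int_I(\partial_{22}v)^2 .$$

Hence $1\lesssim\ell^{-3}X^{9/4}+\ell^2Xh^{-2}$. Take for $\ell$ a large constant multiple of $X^{3/4}$, which is less than $L$ for small $h$. The first term is absorbed, and we get $X^{5/2}\gtrsim h^2$. Thus $E_h-E_0\gtrsim h^{4/5}$. The upper bound is Theorem 1. Q.E.D.

The same estimates describe the minimizers themselves.

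**Theorem 3.** *Let $D$ be a pressed disc of a regular solution, with $e_2$ transversal to the tension lines on $\overline D$. For every $\gamma>0$ there are $\Lambda,K,h_0>0$ such that the following holds for every minimizer with $h<h_0$.*

*For all $x\in D$ outside a set of area at most $\gamma$, the segment $I=I(x,\Lambda h^{1/5})$ and the height $H=\max_I(\xi-\psi)$ satisfy*

$$K^{-1}h^{2/5}\le H\le Kh^{2/5}, \tag{21}$$

$$K^{-1}h^{3/5}\le\operatorname{length}\big(I\cap\{\xi-\psi\ge H/2\}\big)\le Kh^{3/5}, \tag{22}$$

*and the contact set satisfies*

$$\operatorname{dist}(x,Z)\le Kh^{2/5}. \tag{23}$$

*Furthermore,*

$$\|\nabla(\xi-\psi)\|_{L^{4/3}(D)}\lesssim h^{1/10},\qquad\|\nabla(\xi-\psi)\|_{L^2(D)}\gtrsim1. \tag{24}$$

*Proof.* Cover $D$, except for area $\gamma/4$, by finitely many sets $P$. Apply Lemma 3 with $X=Ch^{4/5}$ and $L=\Lambda h^{1/5}$, where $\Lambda$ is large. Together with Chebyshev's inequality, this gives (20) outside a set of area $\gamma/2$, with constants depending on $\gamma$.

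For such $x$ put $\hat v(t)=h^{-2/5}v(x+h^{3/5}te_2)$ for $|t|\le\Lambda h^{-2/5}$. Then $\hat v\ge0$, and (20) becomes

$$\int(\hat v')^2\gtrsim1,\qquad\int\hat v\lesssim1,\qquad\int(\hat v'')^2\lesssim1 .$$

Interpolation on intervals of unit size bounds $\hat v$ in $H^2$, and hence in $C^1$. Also

$$1\lesssim\|\hat v'\|_2^2\lesssim\|\hat v\|_2\|\hat v\|_{H^2}\lesssim(\max\hat v)^{1/2}.$$

This proves (21). The $C^1$ bound gives the lower estimate in (22), and the $L^1$ bound gives the upper one.

For (23), let $r\ge h$, and suppose that $B=B(x,r)\subset D$ does not meet $Z$. Then $\xi$ may be varied freely by any $\zeta\in C_c^\infty(B)$. Subtracting the membrane equation from the Euler equation gives

$$\int p\zeta=-\int\Big[\frac{h^2}{12}\mathbb CD^2\xi:D^2\zeta+(\sigma\nabla v+(\mathbb CR)\nabla\xi)\cdot\nabla\zeta\Big].$$

With a standard cutoff $\zeta$ we obtain

$$r^3\lesssim\int_B\Theta,\qquad\Theta=h|D^2\xi|+|\sigma\nabla v|+|R||\nabla\xi|.$$

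By (7) and (18), $\int_\Omega\Theta\lesssim h^{2/5}$. Fubini's theorem now gives

$$|\{x\in D:\operatorname{dist}(x,Z)>r\}|\lesssim h^{2/5}r^{-1}+r .$$

Taking $r=Kh^{2/5}$ with $K$ large proves (23).

Finally, the Gagliardo–Nirenberg inequality on $D$ reads $\|\nabla v\|_{4/3}\lesssim\|v\|_1^{1/2}\|D^2v\|_2^{1/2}+\|v\|_1$. It gives the first bound in (24). The second follows by integrating the first inequality of (20) over the points $x$ where it holds. Q.E.D.

Thus the slope concentrates on thin ridges, and the plate returns to the obstacle between them.

*Remark.* The ridges have slope $h^{-1/5}$ in the scaled variables. For a plate of relative thickness $t$ and typical strain $\epsilon$ one has $h=t\epsilon^{-1/2}$, and the physical slope is $\epsilon^{1/2}h^{-1/5}$. Both are small in the range $t^2\ll\epsilon\ll t^{1/3}$.

## 5. The Dual Problem and the Duality Gap

For $\tau\in\mathscr S$ and $(u,\xi)\in\mathscr K$ introduce the Lagrangian

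$$\mathscr L(\tau,\xi)=\int_\Omega\big(\tau:\varepsilon(u,\xi)-W^*(\tau)-f\xi\big)+B_h(\xi).$$

It does not depend on $u$, and it is at most $\Pi_h(u,\xi)$.

**Problem 3 ($P^*$).** Find

$$E_h^*=\sup_{\tau\in\mathscr S}\ \inf_{(u,\xi)\in\mathscr K}\mathscr L(\tau,\xi).$$

When $G(\tau,\cdot)\ge0$, the complementary functional of [18] is a lower bound for the inner infimum. It is obtained by replacing the convex terms $G(\tau,\cdot)$ and $B_h$ by affine minorants and using $\xi\ge\psi$. Hence $E_h^*$ is at least as large as any value furnished by that principle under its sign condition. Problem 3 admits compressive stresses as well.

**Theorem 4.** *If Problem 2 has a regular solution, then*

$$0\le E_h^*-E_0\lesssim h\log(1/h). \tag{25}$$

*If that solution has a pressed disc, then*

$$E_h-E_h^*=(1+o(1))(E_h-E_0)\asymp h^{4/5}. \tag{26}$$

*In this case, for small $h$, no solution of the variational inequality associated with Problem 1 has a nonnegative gap function.*

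*Proof.* Completing the square gives

$$\mathscr L(\sigma,\xi)=\Pi_h(u,\xi)-\int W(R),$$

$$\mathscr L(\tau,\xi)=\mathscr L(\sigma,\xi)+\int\big[(\tau-\sigma):F(v)-W^*(\tau-\sigma)\big]. \tag{27}$$

By Lemma 1, $\mathscr L(\sigma,\xi)\ge E_0$. Hence $E_h^*\ge E_0$.

Now let $\tau$ have a finite inner infimum. Put $\bar\xi=\xi_0+w_h$ and $V=V^{(2)}$. The deflection $\bar\xi+tV$ is admissible for every $t>0$. So the coefficient of $t^2$ in $\mathscr L(\tau,\bar\xi+tV)$ is nonnegative:

$$G(\tau,V)+B_h(V)\ge0 .$$

Add this quantity to $\mathscr L(\tau,\bar\xi)$. By (7), (15) and (27),

$$\begin{aligned}\inf\mathscr L(\tau,\cdot)\le{}& E_0+Ch+G(\sigma,V)+B_h(V)\\&+\int\Big[(\tau-\sigma):\big(F(w_h)+\tfrac12\nabla V\otimes\nabla V\big)-W^*(\tau-\sigma)\Big].\end{aligned}$$

The last integral is at most $C\|F(w_h)+\frac12\nabla V\otimes\nabla V\|_*^2\lesssim h+A_h(V)$. Lemma 2 now gives (25), and Theorem 2 gives (26).

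Finally, let $(u,\xi)$ solve the variational inequality, so that $\tau=\mathbb C\varepsilon(u,\xi)\in\mathscr S$. If $G(\tau,\cdot)\ge0$ on $H_0^2$, then $\mathscr L(\tau,\cdot)$ is convex on the admissible deflections, and $\xi$ minimizes it. Hence

$$E_h^*\ge\mathscr L(\tau,\xi)=\Pi_h(u,\xi)\ge E_h,$$

which contradicts (26). Q.E.D.

The proof shows where the gap comes from. The dual value never has to pay the work $\int pV$ done by the wrinkles against the contact pressure.

## 6. Circular Plates

Let $\Omega=B(0,r_0)$, and let the plate be isotropic with Young's modulus $1$ and Poisson ratio $0<\nu<\frac12$. We impose the boundary conditions of [18], namely $u\in H_0^1$ and $\xi\in H_0^2$.

**Theorem 5.** *Let $f\in L^\infty$ and $\psi\in W^{2,\infty}$ be radial, with $\psi<0$ on $\partial\Omega$ and $\max\psi>0$.*

(a) *Problem 2 has a regular radial solution.*

(b) *If this solution has a pressed disc, then for small $h$ no minimizer has a radial deflection. Hence Problem 1 has a continuum of solutions.*

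(c) *If $\psi$ is uniformly concave and $f\le0$, then either there is a pressed disc and $E_h-E_0\asymp h^{4/5}$, or $p=0$ almost everywhere in $\mathscr W$ and $E_h-E_0\lesssim h\log(1/h)$.*

*Proof.* (a) Consider

$$\mathscr J(\xi,\varphi)=\int_0^{r_0}\Big[\tfrac12\varphi\,\xi'^2-rf\xi-\tfrac12\big(r\varphi'^2+\varphi^2/r-2\nu\varphi\varphi'\big)\Big]dr .$$

Here $\varphi$ ranges over the nondecreasing functions with $\int(r\varphi'^2+\varphi^2/r)<\infty$. These satisfy $\varphi(0)=0$ and $\varphi\ge0$. The function $\xi$ ranges over

$$\mathscr X=\{\xi\in H^1(0,r_0):\ \xi\ge\psi,\ \xi(r_0)=0,\ |\xi'|\le Ar\},$$

which is nonempty for large $A$. Both sets are closed and convex, and $\mathscr X$ is bounded. The functional is continuous, convex in $\xi$ and concave in $\varphi$, and it tends to $-\infty$ with the norm of $\varphi$. By the minimax theorem [7, Chap. VI], it has a saddle point $(\xi_0,\varphi)$.

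Define $q$ by

$$q'=\varphi/r-\tfrac12\xi_0'^2,\qquad q(r_0)=\nu\varphi(r_0). \tag{28}$$

The derivative of $\mathscr J$ with respect to $\varphi$, in a direction $\eta$ vanishing near $0$, is $\int(q-r\varphi')\eta'$. Writing $q_\pm=\max(\pm q,0)$, we conclude from maximality that

$$r\varphi'=q_+ . \tag{29}$$

By (28), the limit $q(0+)$ exists in $[-\infty,\infty)$. It is not positive, since $\int r\varphi'^2<\infty$. If it were negative, (28) and (29) would give $\varphi\equiv0$ and $q(r_0)<0$, contrary to (28). So $q(0+)=0$, and differentiation verifies that

$$r(\varphi-q)=\int_0^r\big(q_-+\tfrac12t\,\xi_0'^2\big)\,dt\ge0. \tag{30}$$

It follows that $\varphi/r$ is nonincreasing and that

$$(1-\nu)r_0\varphi(r_0)\ge\frac12\int_0^{r_0}t\,\xi_0'^2\,dt.$$

Poincaré's inequality on $\Omega$ and $\xi_0\ge\psi$ bound the right side below by $c\|\psi_+\|_2^2$. Hence $\varphi/r\ge c_0>0$, with $c_0$ independent of $A$.

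Now (28) shows that $q>0$ near $0$. There (29) and (30) give $(\varphi/r)'=O(r)$. Thus $\varphi/r$ is Lipschitz, and the fields

$$\sigma=\frac\varphi r\,e_r\otimes e_r+\frac{q_+}r\,e_\theta\otimes e_\theta,\qquad\mu=\frac{q_-}r\,e_\theta\otimes e_\theta,\qquad u_0=(q-\nu\varphi)e_r \tag{31}$$

are continuous. Substitution shows that they satisfy (2), with $u_0\in H_0^1$.

We next remove the constraint $|\xi'|\le Ar$. Let $\tilde\xi$ minimize $\int_\Omega(\frac{\varphi}{2r}|\nabla\xi|^2-f\xi)$ over all $\xi\in H_0^1$ with $\xi\ge\psi$. It is unique, hence radial. The Lewy–Stampacchia inequality [13, Chap. 5] states that its reaction $p=-\operatorname{div}(\frac\varphi r\nabla\tilde\xi)-f$ satisfies

$$0\le p\le\Big(-\operatorname{div}\big(\tfrac\varphi r\nabla\psi\big)-f\Big)_+ .$$

So $p$ is bounded, and the identity $\varphi\tilde\xi'=-\int_0^rt(f+p)\,dt$ gives $\tilde\xi\in W^{2,\infty}(\Omega)$.

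Given $r$, let $a$ be the largest contact radius not exceeding $r$, or $0$ if there is none. Then

$$\varphi(r)\tilde\xi'(r)=\varphi(a)\psi'(a)-\int_a^rtf\,dt .$$

Hence $|\tilde\xi'|\le(\|D^2\psi\|_\infty+\|f\|_\infty/c_0)\,r$. If $A$ exceeds this constant, then $\tilde\xi\in\mathscr X$, and strict convexity gives $\xi_0=\tilde\xi$. This proves (3).

By (28), $q$ is $C^{1,1}$ away from the origin, and $\mu$ vanishes near the origin. Since $\varphi/r\ge c_0$, the solution is regular.

(b) If $\xi$ were radial, then $\|\nabla v\|_2^2\lesssim G(\sigma,v)\lesssim h^{4/5}$, contrary to (24). The rotations of a minimizer therefore form a continuum of minimizers.

(c) Uniform concavity gives $-(\varphi\psi')'\ge c\varphi$. On every noncontact interval we then have

$$\big(\varphi(\xi_0-\psi)'\big)'=-rf-(\varphi\psi')'>0.$$

The quantity $\varphi(\xi_0-\psi)'$ vanishes at the left end of the interval. Thus $\xi_0-\psi$ increases, and the interval extends to $r_0$. So there is an $a$ such that $p=-f-(\varphi\psi')'/r\ge cc_0$ for $r<a$, and $p=0$ for $r>a$. If $\mathscr W$ meets $\{r<a\}$, there is a pressed disc and Theorem 2 applies. Otherwise the second part of Theorem 1 applies. Q.E.D.

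*Example.* The first alternative in (c) occurs for a plate held down over a paraboloid by a ring load. Take

$$\psi=6-\tfrac12r^2,\qquad f=-\frac{8}{\sqrt3\,r}\,\mathbf 1_{\{3<r<4\}}.$$

Let $\xi_0=\psi$ on $[0,3]$, $\xi_0=\frac32(4-r)^2$ on $[3,4]$, and $\xi_0=0$ for $r\geq4$. Up to $r_1=4/\sqrt3$, the differential equations in (28) and (29) are solved by

$$\varphi=r-r^3/16,\qquad q=r-3r^3/16.$$

Beyond $r_1$ we have $\varphi=\varphi_1:=8/(3\sqrt3)$ as long as $q<0$. Since $q'\le-2$ on $(r_1,3)$ and $q'\le\frac23$ on $(3,4)$, the function $q$ is negative on $(r_1,4]$. It then increases logarithmically and vanishes at some $r_2>4$. For $r>r_2$,

$$\varphi=\varphi_1\cosh\log(r/r_2),\qquad q=\varphi_1\sinh\log(r/r_2).$$

Choose $r_0$ by $\tanh\log(r_0/r_2)=\nu$. Then (31) gives a regular solution, with $p=(r\varphi)'/r$ for $r<3$ and $p=0$ elsewhere. Every disc compactly contained in $\{r_1<r<3\}$ is pressed.

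This plate has the boundary conditions of [18] and a strictly concave obstacle. For all small $h$, its duality gap has order $h^{4/5}$, and its minimizers break the rotational symmetry by forming rucks.
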